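# How Many Answers Can Be Trusted under Conflicts of Interest?

Claude

*Autonomous unpublished manuscript*

## Abstract

A data source that profits from promoting some tuples has a reason to misrank them, and its users have a reason to misstate their preferences in return. In the querying game of Aryal, Termehchy, and Winslett, a returned tuple is *trustworthy* if every tuple that the user prefers is returned before it. We determine how many tuples can be trustworthy in equilibrium as the number $n$ of tuples grows. We assume quadratic utilities, independent uniform intent ranks in $[0,1]$, and a *regular* data source, e.g., one that is deterministic or shuffles ties uniformly. Suppose that brand $j$ holds a share $\alpha_j$ of the tuples and is promoted by $d_jn$ positions relative to the least favored brand $0$. Among the tuples with intent rank at most $\kappa$, the largest expected number of trustworthy ones is

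$$
\Big(\max\Big\{\kappa\alpha_0,\ \max_{j\ge1}\alpha_j\big(\tfrac{\kappa}{2}-d_j\big)\Big\}+o(1)\Big)\,n .
$$

The upper bound holds for every finite query language, and ranked lists with ties attain it. The limit comes from the user's own incentives. If she can commit to a randomized rule that inserts decoys into her query, then all tuples with intent rank at most $1/2$ are trustworthy, for every $n$ and all biases that differ by at most $n/5$ positions.

## 1 Introduction

Shopping websites, app stores, and booking services often earn more from some answers than from others. A user who knows this may adjust her query to offset the bias, and the data source may anticipate the adjustment. Aryal, Termehchy, and Winslett [1] model this reasoning as a game whose stable states are Bayesian equilibria.

They also define which answers the user can rely on. A tuple is trustworthy if a user who reaches it has already seen everything that she likes better. They give a test for individual tuples, based on the analysis of one pair of tuples at a time, and they design queries that improve the user's utility. Neither result says how many trustworthy tuples a good strategy can obtain.

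**Example 1.1.** A website lists headphones from ten equally large brands. It promotes them by $0\%,2\%,\dots,18\%$ of the length of the list. The user can credibly rank each brand separately. In a long list, this tells the website almost exactly how much she likes each product, and the website then adds its bias. The products of the least favored brand are trustworthy, but they are only a tenth of the list. Can a cleverer query do better?

Sometimes the user does better by saying less.

**Example 1.2.** Now the website's own brand makes up $90\%$ of the products and is promoted by $5\%$. The user ranks this brand and declares all other products tied. The website places the tied products together near the middle of its result. Every product after this block is trustworthy, and these products make up about $40.5\%$ of the list.

A general strategy may use exponentially many queries, each carrying joint information about all tuples. It is therefore not clear how to rule out improvements on these examples. We show that, for quadratic utilities, independent uniform intent ranks, and regular data sources (Section 2), both examples are asymptotically optimal. Our contributions are as follows.

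- We bound the number of trustworthy tuples in every regular equilibrium, for any limiting distribution of bounded biases. In particular, asymptotically no strategy obtains more trustworthy tuples than the largest brand contains (Section 3).
- We show that queries with ties attain the bound for any fixed finite set of brands (Section 4.1).
- We give a query rewriting algorithm that makes all of the user's top tuples trustworthy when the biases are moderate. It requires the user to commit to the algorithm. In Example 1.1, it raises the trustworthy part of her top half from one tenth to all of it (Section 4.2).
- We show that regularity cannot be dropped. We also extend the tight bound to discrete ranks in $\{1,\dots,z\}$ with $z\gg n^3$, for data sources that are deterministic or shuffle ties (Section 5).

## 2 Framework

### 2.1 Intents, Queries, and Results

**Intents.** Let $E$ be a set of $n$ tuples. An intent is a vector $\tau\in[0,1]^E$ of normalized ranks, where smaller is better. The ranks are independent and uniform. This is the continuous version of the prior on $\{1,\dots,z\}$ under which trustworthiness is analyzed in [1, Section 4].

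**Queries and interpretations.** The user submits a query $q$ from a finite language $\mathcal Q$, which is arbitrary and may depend on $n$. The data source returns a ranking of all tuples. We write it as a bijection $\beta:E\to\{1/n,2/n,\dots,1\}$.

**Utility functions.** Given a commonly known bias function $b:E\to\mathbb R$, the user and the data source have the quadratic utilities of [1]:

$$
U^r(\tau,\beta)=-\sum_e(\tau_e-\beta_e)^2,\qquad U^s(\tau,\beta)=-\sum_e\big(\tau_e-\beta_e-b(e)\big)^2 .
$$

A bias of $d$ thus corresponds to a promotion by $dn$ positions. All rankings have the same Euclidean norm, so the user maximizes $\langle\tau,\beta\rangle$ and the data source maximizes $\langle\tau-b,\beta\rangle$. Adding a constant to $b$ changes no preference. We call a maximal set of tuples with equal bias a **brand**.

### 2.2 Equilibria of Interaction

Let $P^r(q\mid\tau)$ and $P^s(\beta\mid q)$ be the strategies of the user and the data source. Write $\bar\beta(q)$ for the mean of $P^s(\cdot\mid q)$, and let $\Phi_e=\mathbb E[\tau_e\mid q]$. The **score** of $e$ is $\Phi_e-b(e)$. The strategies form an **equilibrium** if:

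- the user submits only queries that maximize $\langle\tau,\bar\beta(q)\rangle$; and
- after each query of positive probability, the data source returns only rankings that list the tuples in non-decreasing order of score.

By the rearrangement inequality, the second condition says exactly that the data source maximizes its expected utility.

**Definition 2.1.** A data source strategy is **regular** if $\bar\beta(q)=\bar\beta(q')$ implies $P^s(\cdot\mid q)=P^s(\cdot\mid q')$. An equilibrium is regular if its data source strategy is.

In other words, two queries receive the same treatment whenever the user is indifferent between them under every intent. We say that a data source **shuffles ties** if it maps each query to an ordered list of blocks and orders each block uniformly at random. This includes deterministic data sources, whose blocks are singletons. Such strategies are regular, because $\bar\beta(q)$ determines the blocks and their order.

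### 2.3 Trustworthy Answers

Following [1, Definition 4.1], a tuple $e$ is **trustworthy** if $\tau_{e'}<\tau_e$ implies $\beta_{e'}<\beta_e$ for all $e'$. Fix $\kappa\in(0,1]$, and call $e$ **relevant** if $\tau_e\le\kappa$. We denote the number of relevant trustworthy tuples by $T_\kappa$.

We also use a more lenient measure. A set of tuples is **consistent** if $\tau$ and $\beta$ order it in the same way. Let $L_\kappa$ be the size of the largest consistent set of relevant tuples. The trustworthy tuples form a consistent set, so $T_\kappa\le L_\kappa$.

**Large data.** We consider a sequence of interactions with $n\to\infty$. The biases lie in a fixed interval $[-B,B]$, and their empirical distribution converges weakly to a distribution $\nu$. We shift the biases so that the least point of the support of $\nu$ is $0$. Let $\alpha(d)=\nu(\{d\})$ be the limiting share of the bias $d$.

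## 3 Limits of Trustworthy Answers

> **Problem 1.** Given the distribution of biases, find the largest number of relevant trustworthy tuples in an equilibrium.

Define

$$
V_\kappa=\max\Big\{\kappa\,\alpha(0),\ \sup_{d>0}\ \alpha(d)\big(\tfrac\kappa2-d\big)\Big\}.
$$

**Theorem 3.1.** *In the setting of Section 2, for every sequence of regular equilibria and every $\varepsilon>0$, with probability tending to one,*

$$
T_\kappa\le (V_\kappa+\varepsilon)\,n\qquad\text{and}\qquad L_\kappa\le\big(\kappa\max_d\alpha(d)+\varepsilon\big)\,n .
$$

Both counts are at most $n$, so the same asymptotic bounds hold in expectation. All proofs are in Section 7. The following cases are immediate from the formula.

**Corollary 3.2.** *Consider any sequence of regular equilibria.*

1. *If there are $k$ equally large brands with fixed distinct biases, however close, then $\mathbb E T_\kappa\le\kappa n/k+o(n)$.*
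2. *If $\nu$ has no atoms, then $\mathbb E T_\kappa$ and $\mathbb E L_\kappa$ are $o(n)$.*
3. *If $\nu$ has no atom in $(0,\kappa/2)$, then $\mathbb E T_\kappa\le\kappa\alpha(0)n+o(n)$.*

The rest of this section explains the two sources of the bound. Throughout, $C$ denotes an absolute constant whose value may change from line to line.

### 3.1 One Brand at a Time

The user's utility is effectively linear in $\tau$, so the intents that submit a given query form a convex set. This is a familiar property of quadratic cheap talk [10, 12]. We combine it with an inequality of Bobkov [5] to show that the uncertainty left after a query is spread over many directions.

**Lemma 3.3.** *In a regular equilibrium, identify the queries that have the same $\bar\beta$. The result is an equilibrium with the same joint distribution of $(\tau,\beta)$, in which the posterior after each query is uniform on a convex polytope. Moreover, there are numbers $\Lambda(q)$ with $\mathbb E\Lambda(q)\le C\sqrt n$ such that, for every Lipschitz function $F$,*

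$$
\operatorname{Var}(F(\tau)\mid q)\le\Lambda(q)\ \mathbb E\big[|\nabla F(\tau)|^2\mid q\big].
$$

From now on we make this identification. For $\rho\in(0,1]$, let $R_\rho$ be the size of the largest consistent set in which every tuple has $|\tau_e-\Phi_e|>\rho$.

**Lemma 3.4.** *In a regular equilibrium:*

1. *$\mathbb E\big(\sum_e c_e(q)(\tau_e-\Phi_e)\big)^2\le Cn^{3/2}$ for any coefficients $c_e(q)\in[-1,1]$;*
2. *$\mathbb E R_\rho\le Cn^{9/10}/\rho$.*

The second part says that almost every correctly ordered tuple is one whose intent rank the data source knows accurately. The score of such a tuple is close to $\tau_e-b(e)$. Hence, correctly ordered tuples with similar scores and similar intent ranks must have similar biases. Each short stretch of the intent can therefore contribute only one brand.

### 3.2 The Cost of Trusting a Favored Brand

Suppose that an accurately known tuple with intent rank $x$ and bias $d>0$ is trustworthy. Then every least favored tuple that is better than $x$ must have a score of at most about $x-d$. The data source must therefore overrate some of these tuples. Its estimates are correct on average, so it must underrate others, and the underrated tuples destroy trust elsewhere.

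The next lemma gives this trade-off. In it, $Y$ and $M$ stand for the intent rank and the score of a random least favored tuple. The set $X$ holds the intent ranks of the trustworthy tuples, and $s(x)$ is their score.

**Lemma 3.5.** *Let $Y$ be uniform on $[0,1]$, and let $M$ satisfy $\mathbb E[Y\mid M]=M$. Let $X\subseteq(0,\kappa]$ be a Borel set, and let $s:X\to\mathbb R$ be non-decreasing. Suppose that every $x\in X$ satisfies*

$$
s(x)\le x\qquad\text{and}\qquad \Pr\big(M>s(x),\ Y<x\big)=0 .
$$

*Then $\int_X\alpha(x-s(x))\,dx\le V_\kappa$.*

The proof shows that each unit of intent ranks given to favored brands costs another unit that contributes no trustworthy tuples. This is the source of the factor $1/2$ in $V_\kappa$.

## 4 Maximally Trustworthy Strategies

### 4.1 Attaining the Bound with Merge Queries

A merge query [1, Section 5.2] ties consecutive positions of a ranking. We apply this operation within each brand. A **brand-wise merge strategy** fixes, for each brand, a partition of its internal rank positions into consecutive blocks. The user reports the block of each tuple. Such a report is a single ranked list with ties, ordered first by brand and then by block.

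These strategies are the comparative and partial rankings of Chakraborty and Harbaugh [6], applied to each brand. What is new is that no other regular equilibrium improves on them asymptotically.

**Theorem 4.1.** *Suppose that the brands have fixed biases $0=d_0<d_1<\dots<d_k$ and limiting shares $\alpha_0,\dots,\alpha_k>0$, and that $\mathcal Q$ contains the ranked lists with ties. Every brand-wise merge strategy is part of an equilibrium in which the data source shuffles ties. Moreover, for every $\varepsilon>0$, the following hold with probability tending to one.*

1. *If the user ranks every brand without ties, then $T_\kappa\ge(\kappa\alpha_0-\varepsilon)n$ and $L_\kappa\ge(\kappa\max_j\alpha_j-\varepsilon)n$.*
2. *Suppose that she ranks brand $j$ without ties and splits every other brand into two blocks, its best $\kappa$ fraction and the rest. Then $T_\kappa\ge(\alpha_j(\kappa/2-d_j)-\varepsilon)n$.*

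*Hence, both bounds of Theorem 3.1 are tight.*

**Algorithm and complexity.** The user finds the largest term of $V_\kappa$ and submits the corresponding query. This choice does not depend on her intent. Building the query takes $O(n\log n)$ time. For $\kappa=1$, the first strategy is optimal in Example 1.1 and the second in Example 1.2.

### 4.2 Improving Trust with Decoys

Queries often pass through a client or middleware whose code is public. Such a system can commit to a rewriting rule. The data source still maximizes its own utility with full knowledge of the rule, but the user no longer chooses the query after seeing her intent.

> **Problem 2.** Find a rewriting rule under which every best response of the data source makes all relevant tuples trustworthy.

An irrelevant tuple that is returned too early does not harm the trustworthiness of any relevant tuple. Algorithm 1 uses such tuples as **decoys**. The more the data source favors a tuple, the more likely the tuple is to be a decoy, and the resulting suspicion exactly cancels the bias. In this subsection we shift the biases so that they lie in $[0,B]$.

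**Algorithm 1: Decoy Query**

*Input:* intent $\tau$, bias function $b$, and $\kappa<1$.

1. Set $c=(1+\kappa)/2$. For each tuple $e$, let
$$
w_e(y)=\frac{b(e)}{c-b(e)-y}\quad(0\le y\le\kappa),\qquad W_e=\int_0^\kappa w_e=b(e)\ln\frac{1+\kappa-2b(e)}{1-\kappa-2b(e)} .
$$
2. If $e$ is relevant, set $y_e=\tau_e$.
3. If $e$ is irrelevant, then independently with probability $W_e/(1-\kappa)$, draw $y_e$ from the density $w_e/W_e$. Otherwise, set $y_e=\infty$.
4. Submit the tuples in increasing order of $y_e$, with all infinite values tied.

**Theorem 4.2.** *Let $n$ be arbitrary, and let the biases lie in $[0,B]$, where*

$$
B<\frac{1-\kappa}{2}\qquad\text{and}\qquad B\ln\frac{1+\kappa-2B}{1-\kappa-2B}\le1-\kappa .
$$

*If the user commits to Algorithm 1, then under every best response of the data source, all relevant tuples are trustworthy with probability one. The expected number of decoys is $\sum_eW_e$.*

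The conditions hold for $\kappa=1/2$ and $B=1/5$, because $\frac15\ln 11<\frac12$. For every $\kappa<1$, they hold when $B$ is small enough. For example, if the biases are evenly spread over $[0,1/5]$, commitment makes the entire top half trustworthy, whereas every regular equilibrium yields $o(n)$ trustworthy tuples.

**Complexity.** The distribution function of $w_e/W_e$ has a closed-form inverse. The algorithm therefore takes $O(n\log n)$ time.

## 5 Role of the Assumptions

**Regularity.** An irregular data source can keep the user indifferent among many queries and still treat them differently. The intents behind a query then need not form a convex set, and the bound can fail.

**Proposition 5.1.** *Consider two brands with biases $0$ and $1/6$ and shares $0.01$ and $0.99$, so that $V_{1/3}=1/300$. For every $n$ divisible by $200$, there is an irregular equilibrium with $\mathbb E T_{1/3}\ge0.009\,n$.*

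**Discrete ranks.** The tight bound persists when the ranks are discrete but sufficiently fine.

**Proposition 5.2.** *Let the intent ranks be independent and uniform on $\{1/z,2/z,\dots,1\}$, where $z/n^3\to\infty$. Then Theorem 3.1 holds for all equilibria in which the data source shuffles ties, and Theorem 4.1 holds as stated.*

Our proofs do not cover coarser ranks or the prior that is uniform over permutations. We also leave open the optimal value over irregular equilibria.

## 6 Related Work

**Querying biased data sources.** The game, trustworthiness, and merge queries come from [1]. That paper tests individual tuples and optimizes merge queries for the user's utility. We count trustworthy tuples and optimize over all regular equilibria. A companion paper [2] studies influence and user-optimal reports when the receiver is a learning system. Query reranking [3] recovers a user's ranking through many queries to a fixed interface, whereas our data source responds strategically to a single query.

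**Strategic communication.** The interaction is a cheap talk game [7]. Chakraborty and Harbaugh [6] show that rankings of symmetric issues are credible and reveal almost everything when there are many issues. Our results show that this much information need not make the answers trustworthy. Levy and Razin [14] prove limits on multidimensional communication under large conflicts, while our bound applies to arbitrarily small fixed biases. Optimizing utility over the equilibria of general finite games is NP-hard [4]. Section 4.2 is an instance of Bayesian persuasion [11], where pooling good and bad states to control a posterior mean is a standard device.

**Techniques.** Convexity of the equilibrium regions appears in [10, 12], and our main analytic tool is due to Bobkov [5]. Covering an increasing sequence by a path of grid boxes is a standard method for longest increasing subsequences [8, 9]. Proposition 5.2 adapts the isolation argument of [13, 16].

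## 7 Appendix

We use two published facts about log-concave distributions. The uniform distribution on a convex body is log-concave, and so are its marginals.

**Fact A** (Bobkov [5], combined with Cheeger's inequality). If $Z$ has a log-concave density on $\mathbb R^n$ and $F$ is Lipschitz, then

$$
\operatorname{Var}F(Z)\le C\sqrt{\operatorname{Var}|Z|^2}\ \ \mathbb E|\nabla F(Z)|^2 .
$$

**Fact B** ([15, Lemma 5.5]). A log-concave density $f$ on $\mathbb R$ with mean $m$ satisfies $\sup f\le 8f(m)$.

In the setting of Fact B, $f\ge f(x)/8$ on the segment between $m$ and $x$. Since $f$ integrates to one,

$$
f(x)\le 8/|x-m| . \tag{1}
$$

We write $|A|$ for the Lebesgue measure of $A\subseteq\mathbb R$.

### 7.1 Proofs for Section 3

**Proof of Lemma 3.3.** By regularity, the identified queries receive the same distribution over rankings. Each ranking in its support sorts the score vector of each of these queries that has positive probability. It therefore sorts their average. Thus, the identification preserves the equilibrium and the distribution of $(\tau,\beta)$.

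The vectors $\bar\beta(q)$ are now distinct, so almost every intent has a unique optimal query. Hence, the posterior after $q$ is uniform on the polytope

$$
\{\tau\in[0,1]^E:\ \langle\tau,\bar\beta(q)-\bar\beta(q')\rangle\ge0\ \text{ for all }q'\}.
$$

Apply Fact A with $\Lambda(q)=C\sqrt{\operatorname{Var}(|\tau|^2\mid q)}$. Jensen's inequality and the law of total variance give

$$
\mathbb E\Lambda(q)\le C\sqrt{\operatorname{Var}|\tau|^2}=C\sqrt{4n/45}. \qquad\square
$$

**Proof of Lemma 3.4.** Given $q$, the sum in part 1 has mean zero, and its gradient has squared norm at most $n$. Part 1 follows from Lemma 3.3.

For part 2, let $N=\lceil n^{1/10}\rceil$. We may assume $\rho>4/N$, since otherwise the claim follows from $R_\rho\le n$. Condition on $q$ and $\beta$. Given $q$, the ranking is independent of $\tau$, so the posterior is still that of Lemma 3.3.

Divide the returned list into consecutive windows $E_1,\dots,E_N$, each with at most $2n/N$ tuples. Divide $[0,1]$ into intervals $I_1,\dots,I_N$ of length $1/N$. Let $\varphi_j(x)=\max\{0,1-N\operatorname{dist}(x,I_j)\}$. Its support $J_j$ has length $3/N$. Define

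$$
F_{ij}(\tau)=\sum_{e\in E_i:\ \operatorname{dist}(\Phi_e,J_j)\ge\rho/2}\varphi_j(\tau_e).
$$

Every tuple $e\in E_i$ with $\tau_e\in I_j$ and $|\tau_e-\Phi_e|>\rho$ contributes $1$ to $F_{ij}$, because $\operatorname{dist}(\Phi_e,J_j)\ge\rho-2/N\ge\rho/2$. By (1), the conditional mean $\bar F_{ij}$ of $F_{ij}$ satisfies

$$
\bar F_{ij}\le\frac{2n}{N}\cdot\frac3N\cdot\frac{16}{\rho}=\frac{96n}{N^2\rho}.
$$

Along a consistent set, the window index $i$ and the interval index $j$ are both non-decreasing. Such a set therefore meets fewer than $2N$ pairs $(i,j)$. By the Cauchy–Schwarz inequality,

$$
R_\rho\le\frac{192n}{N\rho}+\sqrt{2N}\,\Big(\sum_{i,j}(F_{ij}-\bar F_{ij})^2\Big)^{1/2}.
$$

At almost every point, at most two of the derivatives $\varphi_j'$ are nonzero. Hence, $\sum_{i,j}|\nabla F_{ij}|^2\le2N^2n$. Lemma 3.3 and Jensen's inequality now give

$$
\mathbb E R_\rho\le\frac{192n}{N\rho}+\sqrt{4N^3n\,\mathbb E\Lambda(q)}\le \frac{Cn^{9/10}}{\rho}. \qquad\square
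$$

**Proof of Lemma 3.5.** We have $M\in[0,1]$ almost surely. Also, $s(x)\ge0$ on $X$, since otherwise $\Pr(Y<x)=0$. Define the open sets

$$
U=\bigcup_{x\in X}(s(x),x)\subseteq(0,\kappa),\qquad D=\{y\in(0,1):\Pr(Y<y<M)>0\}.
$$

If $y\in[s(x),x]$, the event $\{Y<y<M\}$ is contained in the null event $\{M>s(x),\,Y<x\}$. Thus, $D$ is disjoint from $U\cup X$.

*Step 1: $\Pr(M\in U)=0$.* On the event $\{s(x)<M<x\}$, we have $Y\ge x>M$ almost surely. Since $\mathbb E[Y\mid M]=M$, this event is null. Countably many of the intervals $(s(x),x)$ cover $U$.

*Step 2: $|U|\le|D\cap(0,\kappa)|$.* Let $(\ell_i,t_i)$ be the components of $D$, and let $A_i$ be the event $\{\ell_i<M\le t_i\}$. Since $\ell_i\notin D$, we have $Y\ge\ell_i$ almost surely on $A_i$.

If $(y,m)$ is in the support of $(Y,M)$ and $y<m$, then every point strictly between $y$ and $m$ is in $D$. So, outside $\bigcup_iA_i$, we have $Y\ge M$ almost surely. This event is determined by $M$, and hence $Y=M$ almost surely on it.

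By Step 1, it follows that almost surely $Y\in U$ implies that some $A_i$ occurs. In that case $Y\ge\ell_i$ and $Y\notin D$, so almost surely $t_i<Y<\kappa$. Writing $p_i=\Pr(A_i,\,Y>t_i)$, we obtain

$$
|U|\le\sum_{i:\,t_i<\kappa}p_i .
$$

Next,

$$
\frac{p_i^2}{2}\le\mathbb E\big[(Y-t_i)_+\mathbf 1_{A_i}\big]\le\mathbb E\big[(t_i-Y)_+\mathbf 1_{A_i}\big]\le\frac{(t_i-\ell_i)^2}{2}.
$$

The outer inequalities hold because $Y$ has density at most one and $Y\ge\ell_i$ on $A_i$. The middle one holds because $\mathbb E[(Y-t_i)\mathbf 1_{A_i}]=\mathbb E[(M-t_i)\mathbf 1_{A_i}]\le0$. Therefore $p_i\le t_i-\ell_i$, which proves the step. As $D$ is disjoint from $U\cup X$, we conclude that

$$
0\le|X\setminus U|\le\kappa-2|U| . \tag{2}
$$

*Step 3: the integral outside $U$.* A point $x\in X\setminus U$ with $s(x)<x$ is the right endpoint of a component of $U$. There are countably many such points. By (2), the integral over $X\setminus U$ is at most

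$$
\alpha(0)(\kappa-2|U|)\le V_\kappa(1-2|U|/\kappa).
$$

*Step 4: the integral inside $U$.* Let $G=(a,c)$ be a component of $U$. By (2), $|G|\le\kappa/2$. Each $x\in X\cap G$ lies in an interval $(s(x'),x')$, so $s(x)\le s(x')<x$. Also, $(s(x),x]\subseteq U$ gives $s(x)\ge a$.

Let $S$ be the set of $x\in X\cap G$ with $\alpha(x-s(x))>0$. If $S$ is empty, $G$ contributes nothing. Otherwise, choose $x^*\in S$ that maximizes $\alpha(x-s(x))$. A maximizer exists because only finitely many atoms of $\nu$ exceed any positive mass. Put $d^*=x^*-s(x^*)>0$.

Split $S\cap(a,x^*)$ into countably many parts according to the atom $x-s(x)$. On each part, $s$ is a translation into $[a,s(x^*)]$. The images of different parts overlap in a countable set, because a monotone function takes only countably many values more than once. Hence, $|S\cap(a,x^*)|\le s(x^*)-a$, and

$$
|S|\le (s(x^*)-a)+(c-x^*)=|G|-d^* .
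$$

Since $2|G|/\kappa\le1$, the integral over $X\cap G$ is at most

$$
\alpha(d^*)(|G|-d^*)\le\frac{2|G|}{\kappa}\,\alpha(d^*)\Big(\frac\kappa2-d^*\Big)\le\frac{2|G|}{\kappa}V_\kappa .
$$

Summing over the components and adding the bound of Step 3 gives $V_\kappa$. $\square$

**Proof of Theorem 3.1.** We use the optimality of the data source only through the following property. In equilibrium it holds with $s_e=\Phi_e-b(e)$.

> **(S)** There are random vectors $s\in[-B,1+B]^E$ such that $\frac1n\sum_e|s_e+b(e)-\Phi_e|\to0$ in probability and, with probability tending to one, $\beta$ lists the tuples in non-decreasing order of $s_e$.

*Passing to a limit.* Suppose that $\Pr(T_\kappa>(V_\kappa+\varepsilon)n)$ stays bounded away from zero along a subsequence. Let $\gamma_n$ be the empirical distribution of the triples $(b(e),s_e,\tau_e)$. We denote its coordinates by $(d,s,x)$. The following hold in probability.

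- The $(d,x)$-marginal of $\gamma_n$ converges to $\nu\otimes\mathrm{Unif}[0,1]$, by the law of large numbers.
- $\int\psi(d,s)(x-s-d)\,d\gamma_n\to0$ for each $\psi$ in a countable dense set of continuous functions. This follows from Lemma 3.4(1), (S), and the uniform continuity of $\psi$.
- $R_{1/m}/n\to0$ for each integer $m\ge1$, by Lemma 3.4(2).

Together with (S), these are countably many conditions. By a diagonal argument, we can pick one outcome with $T_\kappa>(V_\kappa+\varepsilon)n$ for each $n$ in a subsequence so that all the conditions hold along these outcomes.

Let $\theta_n\le\gamma_n$ be the part of $\gamma_n$ that comes from the relevant trustworthy tuples. All these measures live on one compact box. Along a further subsequence, $\gamma_n\to\gamma$ and $\theta_n\to\theta$ weakly, where $\theta\le\gamma$ and $\theta$ has mass at least $V_\kappa+\varepsilon$. The limits have four properties.

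- **(P1)** The $(d,x)$-marginal of $\gamma$ is $\nu\otimes\mathrm{Unif}[0,1]$.
- **(P2)** Under $\gamma$, the conditional mean of $x$ given $(d,s)$ is $s+d$.
- **(P3)** On the support of $\theta$, we have $x=s+d$ and $x\le\kappa$.
- **(P4)** If $(d,s,x)\in\operatorname{supp}\theta$, $(d',s',x')\in\operatorname{supp}\gamma$, and $s'>s$, then $x'\ge x$.

Properties (P1) and (P2) are the limits of the first two conditions. For (P3), recall that the trustworthy tuples form a consistent set. So the open set $\{|x-s-d|>2/m\}$ has $\theta_n$-mass at most $R_{1/m}/n+o(1)$, and it is $\theta$-null. If (P4) failed, then for large $n$ there would be a trustworthy tuple near the first point and another tuple near the second. The latter would be returned later and preferred by the user, which is impossible.

*One brand at each intent rank.* Let $X$ be the set of positive $x$-coordinates of points of $\operatorname{supp}\theta$. For $x\in X$, let $s(x)$ be the least $s$-coordinate of a point of $\operatorname{supp}\theta$ over $x$. Since $d\ge0$ on the support, (P3) gives $s(x)\le x$.

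We have $\operatorname{supp}\theta\subseteq\operatorname{supp}\gamma$. So by (P4), if $x<x'$, then every $s$-coordinate over $x$ is at most every $s$-coordinate over $x'$. Thus, $s(\cdot)$ is non-decreasing, and the $s$-coordinate over $x$ is unique for all but countably many $x$. By (P3), $\theta$ is concentrated on the points with $x\in X$ and $d=x-s(x)$. By (P1) and $\theta\le\gamma$,

$$
\operatorname{mass}(\theta)\le\int_X\alpha(x-s(x))\,dx . \tag{3}
$$

*The least favored tuples.* For every $\eta>0$, the event $\{d\le\eta\}$ has positive $\gamma$-probability. Condition $\gamma$ on it and take a weak limit along a sequence $\eta\to0$. The limit is the distribution of a triple $(0,M,Y)$ that lies in $\operatorname{supp}\gamma$ almost surely.

By (P1), $Y$ is uniform. By (P2), $\int\psi(s)(x-s-d)$ vanishes under each conditioned measure for every continuous $\psi$. Hence, $\mathbb E[Y\mid M]=M$. By (P4), $\Pr(M>s(x),\,Y<x)=0$ for every $x\in X$. Lemma 3.5 and (3) give $\operatorname{mass}(\theta)\le V_\kappa$, a contradiction.

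*Consistent sets.* For $L_\kappa$, repeat the argument with $\theta_n$ defined by a largest consistent set of relevant tuples. Properties (P1)–(P3) hold as before, and (P4) holds when both points are in $\operatorname{supp}\theta$. This suffices for (3), whose right side is at most $\kappa\max_d\alpha(d)$. $\square$

### 7.2 Proofs for Section 4

**Proof of Theorem 4.1.** Let brand $j$ have $n_j$ tuples. Under truthful reporting, a tuple in the block of positions $i,\dots,i'$ of this brand has score

$$
\frac{i+i'}{2(n_j+1)}-d_j .
$$

Let the data source order the blocks by score, break ties between blocks in a fixed way, and shuffle each block uniformly. It treats any query that is not a valid report as one fixed valid report. This is a best response.

The expected position of a tuple depends only on its reported block, and within a brand it increases with the block. By the rearrangement inequality, the truthful report maximizes $\langle\tau,\bar\beta(q)\rangle$. So the strategies form an equilibrium.

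Let $\eta_n$ be the largest distance, over all $i$ and $j$, between $i/(n_j+1)$ and the $i$-th smallest intent rank in brand $j$. By the Glivenko–Cantelli theorem, $\eta_n\to0$ in probability.

For part 1, each brand is returned in the correct order, which gives the bound on $L_\kappa$. If $k=0$, all tuples are trustworthy. Otherwise, suppose $\eta_n<d_1/2$. Let $e$ belong to brand $0$, and let $e'$ belong to another brand with $\tau_{e'}<\tau_e$. The score of $e'$ is at most $\tau_e+\eta_n-d_1$, and the score of $e$ is at least $\tau_e-\eta_n$. So $e'$ precedes $e$. Thus, all tuples of brand $0$ are trustworthy, and the law of large numbers gives the count.

For part 2, the first block of every other brand has score at most $\kappa/2+o(1)$. Its second block contains only tuples with intent rank at least $\kappa-\eta_n-o(1)$. Fix $\delta>0$, and consider the tuples of brand $j$ with

$$
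\kappa/2+d_j+\delta\le\tau_e\le\kappa-\delta .
$$

With probability tending to one, each of them is returned after all first blocks and is preferred to every tuple in a second block. Brand $j$ is in the correct order, so these tuples are trustworthy. Counting them with a small enough $\delta$ proves the claim. $\square$

**Proof of Theorem 4.2.** The first condition gives $c-b(e)>\kappa$, so $w_e$ is non-negative and bounded. Since $W_e$ increases with $b(e)$, the second condition gives $W_e\le1-\kappa$. The algorithm is therefore well defined.

The pairs $(\tau_e,y_e)$ are independent across tuples. A value $y_e=y\in[0,\kappa]$ arises from a relevant tuple with density $1$ and from a decoy with density $w_e(y)$. The intent rank of a decoy is uniform on $(\kappa,1]$ independently of $y$, so it has mean $c$. Hence,

$$
\mathbb E[\tau_e\mid y_e=y]=\frac{y+c\,w_e(y)}{1+w_e(y)}=y+b(e),\qquad \mathbb E[\tau_e\mid y_e=\infty]=c .
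$$

Given the whole vector $y$, the score of $e$ is thus $y_e$ if $y_e$ is finite, and it is $c-b(e)>\kappa$ otherwise.

The scores given the submitted query are averages of these scores over vectors $y$ with the same order. So they increase strictly along the tuples with finite $y_e$, and the remaining tuples have strictly larger scores. Every best response therefore begins with the tuples with finite $y_e$, in the submitted order.

If $e$ is relevant and $\tau_{e'}<\tau_e$, then $y_{e'}=\tau_{e'}<\tau_e=y_e$, so $e'$ precedes $e$. Finally, $e$ is a decoy with probability $W_e$. $\square$

### 7.3 Proofs for Section 5

**Proof of Proposition 5.1.** Split the favored brand into fixed pairs. The user names the better tuple of each pair. Let $H$ consist of the worse tuples and all tuples with bias $0$. Given the names, the intent ranks in $H$ are independent. A worse tuple has density $2x$, and a tuple with bias $0$ is uniform.

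The user generates a vector $(y_e)_{e\in H}$ in one of two modes. With probability $1/3$, she sets $y_e=\tau_e$ for all $e\in H$. Otherwise, she treats the tuples independently as follows.

- For a worse tuple, she draws $y_e$ uniformly from $[1-\tau_e,1]$. Then $(\tau_e,y_e)$ is uniform on the part of the unit square where $\tau_e+y_e\ge1$, and $\mathbb E[\tau_e\mid y_e]=1-y_e/2$.
- For a tuple with bias $0$, she sets $y_e=1-\tau_e$ with probability $1/2$ and draws a fresh uniform value otherwise. Then $\mathbb E[\tau_e\mid y_e]=3/4-y_e/2$.

The vector $y$ has the same distribution in both modes, so it is independent of the mode. Given $y$, the posterior means of the two kinds of tuples are therefore

$$
\tfrac13y_e+\tfrac23\big(1-\tfrac{y_e}2\big)=\tfrac23\qquad\text{and}\qquad\tfrac13y_e+\tfrac23\big(\tfrac34-\tfrac{y_e}2\big)=\tfrac12 .
$$

Every tuple of $H$ thus has score $1/2$. Given its partner's intent rank, a better tuple is uniform below that rank. So it has posterior mean $1/3$ and score $1/6$.

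The query consists of the names and the order of $H$ by $y$. The data source lists the better tuples first, in a fixed order of the pairs. It then lists $H$ in the submitted order or in its reverse, with equal probability. This is a best response. All tuples of $H$ have the same expected position. Hence, the user is indifferent among the orders, and naming the better tuples truthfully is optimal.

With probability $1/6$, independently of $\tau$, the user is in the first mode and the data source keeps her order. All tuples of $H$ are then trustworthy. A worse tuple is relevant with probability $1/9$, so

$$
\mathbb E T_{1/3}\ge\frac16\cdot\frac{0.99\,n}{2}\cdot\frac19>0.009\,n . \qquad\square
$$

**Proof of Proposition 5.2.** Write the discrete intent as $\hat\tau_e=\lceil z\tau_e\rceil/z$, where $\tau$ is uniform on $[0,1]^E$. With probability at least $1-n^2/z$, the vector $\hat\tau$ has no ties and induces the same order as $\tau$.

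*Upper bound.* Take an equilibrium of the discrete game, and identify the queries that have the same $\bar\beta$. Let $\hat q$ be the query submitted under $\hat\tau$. Let $q$ be the almost surely unique maximizer of $\langle\tau,\bar\beta(\cdot)\rangle$. We first show that

$$
\Pr(q\ne\hat q)\le4n^3/z . \tag{4}
$$

Suppose $q\ne\hat q$. Let $v=\bar\beta(q)-\bar\beta(\hat q)$, and choose $e$ that maximizes $|v_e|$. Since $\langle\hat\tau,v\rangle\le0$, we have $\langle\tau,v\rangle\le n|v_e|/z$. So moving $\tau_e$ by any amount greater than $n/z$ in the appropriate direction makes $\hat q$ strictly better than $q$.

Fix the other coordinates, and view $\max_{q'}\langle\tau,\bar\beta(q')\rangle$ as a convex piecewise linear function of $\tau_e\in\mathbb R$. By the previous paragraph, it has a breakpoint within $n/z$ of $\tau_e$. The data source shuffles ties, so all slopes are multiples of $1/(2n)$ in $(0,1]$, and there are fewer than $2n$ breakpoints. A union bound over tuples and breakpoints proves (4).

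Now consider the play in which the user submits $q$ and the data source keeps its strategy. Lemmas 3.3 and 3.4 apply to this play, since the convexity and the estimates in them use only the user's optimality.

It remains to check (S). Let $\hat\Phi$ denote the posterior means in the discrete game. Give $\hat\Phi$ and $\Phi$ arbitrary values in $[0,1]$ at queries of probability zero, and let $\sigma_e=\operatorname{sign}(\hat\Phi_e-\Phi_e)$. Then

$$
\mathbb E|\hat\Phi_e(q)-\Phi_e(q)|=\mathbb E\big[\sigma_e(q)(\hat\Phi_e(q)-\tau_e)\big],\qquad \mathbb E\big[\sigma_e(\hat q)(\hat\Phi_e(\hat q)-\hat\tau_e)\big]=0 .
$$

The two expectations in brackets differ by at most $2\Pr(q\ne\hat q)+1/z$, which tends to zero. Thus, (S) holds with $s_e=\hat\Phi_e(q)-b(e)$, and the proof of Theorem 3.1 applies to this play. By (4), the two plays can be coupled to return the same ranking with probability tending to one. Since $\hat\tau_e\le\kappa$ implies $\tau_e\le\kappa$, the bounds carry over to the discrete game.

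*Lower bound.* Let the user break ties in $\hat\tau$ uniformly at random, which amounts to using the order of $\tau$. The score of each block changes by at most $1/z$ and remains non-decreasing within a brand. Let the data source resolve ties between blocks of one brand in block order. The proof of Theorem 4.1 then applies with $\eta_n+1/z$ in place of $\eta_n$. $\square$
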